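# Adjusting Gaussian Priors Is Universal for PAC-Bayes Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning by adjusting priors stores experience in a distribution over network weights, and solves a new task by minimizing a PAC-Bayes bound. The theory allows arbitrary priors and posteriors, while the algorithm uses factorized Gaussians. We show that this restriction costs almost nothing. For every prior that a circuit can sample, there are a ReLU network of polynomial size and a Gaussian hyper-posterior under which *every* posterior is reproduced by shifting the means of a factorized Gaussian. The divergence grows only by a factor $1+\gamma$, for any fixed $\gamma>0$, and a logarithmic term. Consequently, one Gaussian meta-learning objective competes with all such priors and, when tasks share their input distribution, with all learning algorithms of bounded circuit size. If width is unrestricted, two hidden layers suffice for every prior. With one hidden layer of any width, a single bit of task information can cost exponentially many examples. We also show that when inputs reveal the task, no prior need be competitive with the best learning algorithm.

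## 1 Introduction

A learner that generalizes from few examples must know something about its task in advance. In meta-learning this knowledge comes from earlier tasks drawn from the same environment (Baxter, 2000). It can be stored in several forms: an **initialization** for fine-tuning, a **prior** over hypotheses, or an entire **learning algorithm**. A basic question about any such form is which kinds of knowledge it can hold.

Following Pentina & Lampert (2014), Amit & Meir (2018) store a prior. Their bound holds for arbitrary priors and posteriors. Their algorithm, MLAP, makes all the weights of a network independent Gaussians, and draws the prior's parameters from an isotropic Gaussian hyper-posterior. Such a prior can say which weights to keep and which to adapt. It appears unable to say much more.

As a motivating example, suppose every task is one of $N$ unrelated and complicated classifiers. The ideal prior is uniform over them, and each task costs $\ln N$ nats. That prior is multimodal and couples all the weights, so one would expect a factorized Gaussian to pay for each weight in which the classifiers differ. We show that a suitable factorized Gaussian pays about $\ln N$, and that the same holds for every prior.

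The contributions of this work are the following. *(i)* A universality theorem for factorized Gaussians which preserves both the posterior and its divergence from the prior, on networks of polynomial size (Theorem 2). *(ii)* A guarantee for the minimizer of a Gaussian meta-learning objective against arbitrary samplable priors and learning algorithms (Theorems 4 and 5). *(iii)* The exact depth at which universality begins: two hidden layers suffice and one does not (Theorems 3 and 6). *(iv)* An environment in which every prior fails, at every fixed temperature (Theorem 7).

The positive results concern the objective and its global minimizer. We do not show that gradient descent finds that minimizer.

**Related Work.** The closest results are those of Foong et al. (2020) and Farquhar et al. (2020). With two hidden layers, factorized distributions can approximate any predictive mean and variance, and any marginal predictive distribution. Foong et al. also exhibit variance functions that one hidden layer cannot represent. Neither work controls the divergence from the prior, so neither says whether the objective favors these solutions. For standard priors it may not (Coker et al., 2022), and Rochussen & Fortuin (2026) find empirically that the quality of inference still matters when the prior is learned. Finn & Levine (2018) show that a gradient step from a learned initialization can approximate any learning algorithm, again without a complexity guarantee. Zakerinia et al. (2024) propose learning algorithms in place of priors. Theorems 5 and 7 show when this can help.

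Our construction combines known ideas from coding. Describing a posterior sample by its index in a random codebook is channel simulation (Harsha et al., 2010; Li & El Gamal, 2018). Havasi et al. (2019) use it to turn a Gaussian posterior into a code, and we go in the other direction. Compact random codebooks for samplable distributions appear in Lu et al. (2022). We write the index into the weights by pulse-position modulation, which attains the optimal energy per bit (Verdú, 1990).

## 2 Preliminaries: PAC-Bayes Meta-Learning

### 2.1 Problem Formulation

Inputs lie in $\{0,1\}^d$, labels are $\pm1$, and the loss is the zero-one loss. A task is a distribution $\mathcal D$ over examples, drawn from an environment $\tau$ and observed through $S\sim\mathcal D^m$, with $m\ge2$. For a distribution $Q$ over hypotheses, $er(Q,\mathcal D)$ and $\widehat{er}(Q,S)$ are its expected and empirical errors.

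A *base learner* maps $S$ and a prior $P$ to a posterior $Q(S,P)$. A *hyper-posterior* $\mathcal Q$ is a distribution over priors, and its *transfer error* is
$$er(\mathcal Q,\tau)=\mathbb E_{P\sim\mathcal Q}\,\mathbb E_{\mathcal D\sim\tau}\,\mathbb E_{S\sim\mathcal D^m}\;er(Q(S,P),\mathcal D).$$
We write $D(\cdot\|\cdot)$ for KL divergence in nats, and $\mathrm{TV}$ for total variation distance.

### 2.2 PAC-Bayes Generalization Bound

**Theorem 1** (McAllester, 1999, in the form used by Amit & Meir, 2018). *For a loss in $[0,1]$ and a fixed prior $P$, with probability at least $1-\delta$, all $Q$ satisfy*
$$er(Q,\mathcal D)\le\widehat{er}(Q,S)+\sqrt{\frac{D(Q\|P)+\ln(m/\delta)}{2(m-1)}}.$$

Let $\mathcal B(Q,P,S)$ be the right-hand side at $\delta=1/m$. Our benchmark for a prior $\pi$ over classifiers is
$$B_m(\pi)=\mathbb E_{\mathcal D\sim\tau}\,\mathbb E_{S\sim\mathcal D^m}\ \inf_Q\mathcal B(Q,\pi,S),$$
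where $Q$ ranges over all distributions over classifiers.

Call a base learner *bound-decreasing* if $\mathcal B(Q(S,P),P,S)\le\mathcal B(P,P,S)$ always holds. This includes exact minimization and any descent method started at the prior. Since $\widehat{er}\in[0,1]$ and $\ln m\le m-1$, such a learner satisfies
$$D(Q(S,P)\|P)\le 2(m-1)+4\sqrt{(m-1)\ln m}\le6m.\tag{1}$$

### 2.3 Distributions Model

Networks are fully connected and feedforward, and classify by the sign of their output, with $\operatorname{sign}0=1$. Biases count as weights. For a distribution $Q$ over weights, $\bar Q$ is the law of the resulting classifier. Divergences between weight distributions are always computed in weight space.

As in MLAP, a prior is a factorized Gaussian, parametrized by its means and log-variances. The hyper-posterior $\mathcal Q_\theta=\mathcal N(\theta,\kappa^2I)$ is a distribution over these parameters. A *shift* of $P$ is a factorized Gaussian with the same variances as $P$.

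A *circuit of size $T\ge2$* has at most $T$ inputs and gates in total. Each gate computes $\mathbf 1[a\ge0]$, where $a$ is affine in the inputs and earlier gates, with integer coefficients in $[-T,T]$. Boolean circuits are a special case. A circuit $G$ *samples* $\pi$ if the classifier $G(r,\cdot)$ has law $\pi$ for uniformly random bits $r$.

## 3 Universality of Factorized Gaussians

### 3.1 Networks of Polynomial Size

The following is our main result. It is proved in Section A.1.

**Theorem 2** (Universality). *For every $\gamma\in(0,1]$ there is a constant $C$ such that the following holds. Let $\pi$ be sampled by a circuit of size $T$ and depth $L$, and let $\alpha\in(0,1/2]$. There are a ReLU network with $L+O(1)$ hidden layers and a hyper-posterior $\mathcal Q=\mathcal N(\theta,\kappa^2I)$ with the following properties.*

*(a) The prior is reproduced: $\mathbb E_{P\sim\mathcal Q}\mathrm{TV}(\bar P,\pi)\le\alpha$.*

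*(b) For every distribution $Q\ll\pi$, one can assign to each $P$ a shift $Q_P$ such that*
$$\mathrm{TV}\big(\mathbb E_{P\sim\mathcal Q}\bar Q_P,\ Q\big)\le\alpha,\qquad 
\mathbb E_{P\sim\mathcal Q}D(Q_P\|P)\le(1+\gamma)D(Q\|\pi)+C\ln\frac T\alpha .$$

*(c) The number of weights, $\|\theta\|_\infty$ and $1/\kappa$ are at most $(T/\alpha)^C$. The architecture and $\kappa$ depend on $\pi$ only through $d$, $T$ and $L$.*

*Moreover, on the same network, (a) and (b) hold for a non-Gaussian hyper-posterior supported on isotropic priors $\mathcal N(\mu,\kappa^2I)$.*

One hyper-posterior serves all $Q$, and hence all tasks, data sets and temperatures. The leading constant is essentially optimal, since $D(Q_P\|P)\ge D(\bar Q_P\|\bar P)$ for every network. No information is hidden in high-precision weights: all means and inverse standard deviations in the construction are polynomially bounded.

The randomness of the hyper-posterior has a specific role. The sampled prior is visible both to the base learner and to the network, so it can serve as a shared codebook. Each $Q_P$ is typically concentrated on one classifier, and the uncertainty of $Q$ appears across draws of $P$.

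The last statement of the theorem concerns initializations. For isotropic priors the divergence is $\|\mu_Q-\mu_P\|^2/(2\kappa^2)$. For a given environment, some single $P$ has an expected bound no larger than the average over $\mathcal Q$. Thus a learned initialization, with a squared-distance penalty and fixed weight noise, can replace any samplable prior.

### 3.2 Networks with Two Hidden Layers

If width is unrestricted, no assumption on the prior is needed. The proof is in Section A.2.

**Theorem 3** (Two hidden layers suffice). *Let $\pi$ be any prior over classifiers and $\alpha\in(0,1/2]$. There are a ReLU network with two hidden layers and a hyper-posterior $\mathcal Q$ over priors $\mathcal N(\mu,I)$ with the following property. For every $Q$ with $K=D(Q\|\pi)<\infty$, there are shifts $Q_P$, each moving a single mean, such that*
$$\mathrm{TV}\big(\mathbb E_{P}\bar Q_P,Q\big)\le\alpha,\qquad \mathbb E_PD(Q_P\|P)\le K+C\sqrt{K\ln(1/\alpha)}+C\ln(1/\alpha),$$
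*where $C$ is an absolute constant.*

## 4 Meta-Learning Algorithm

### 4.1 Competing with Every Prior

Fix $T$ and $\gamma$, and take the architecture and $\kappa$ of Theorem 2 with $L=T$ and $\alpha=1/m$. The base learner minimizes $\mathcal B(Q,P,S)$ over factorized Gaussians. Let $c(P,S)$ be the minimum value, truncated at 1. Given samples $S_1,\dots,S_n$ from $n\ge2$ tasks and the hyper-prior $\mathcal P=\mathcal N(0,I)$, the meta-learner minimizes
$$J(\theta)=\frac1n\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q_\theta}c(P,S_i)+\sqrt{\frac{D(\mathcal Q_\theta\|\mathcal P)+\ln(2n/\delta)}{2(n-1)}}.$$
This is a variant of the MLAP objective in which the hyper-divergence is charged only at the environment level. Treating a single-task bound as the environment-level loss goes back to Maurer (2005).

**Theorem 4** (Universal meta-learner). *For every environment, with probability at least $1-\delta$, any minimizer $\hat\theta$ of $J$ satisfies*
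$$er(\mathcal Q_{\hat\theta},\tau)\le(1+\gamma)\min_\pi B_m(\pi)+C\sqrt{\frac{\ln(Tm)}m}+C\sqrt{\frac{(Tm)^C+\ln(n/\delta)}n}.$$
*The minimum is over all priors sampled by circuits of size $T$, and $C$ depends only on $\gamma$.*

The proof is in Section A.3. The size of the competing prior enters polynomially in the number of observed tasks, but only logarithmically in the number of examples of a new task.

### 4.2 Competing with Every Learning Algorithm

Let $\iota=I(\mathcal D;x)$ be the information that one unlabeled input carries about its task. The next statement follows from two standard devices: the average posterior as a prior (Catoni, 2007), and running a learner on all labelings of a fixed sample (Benedek & Itai, 1991).

**Theorem 5** (From algorithms to priors). *Suppose some learning algorithm has expected error $e$ in $\tau$ from $k$ examples. Then some prior satisfies*
$$B_m(\pi)\le e+\sqrt{\frac{k(\iota+\ln2)+2\ln m}{2(m-1)}}.$$
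*If $\iota=0$ and the algorithm's prediction is computed by a circuit of size $T$, then $\pi$ can be taken to be sampled by a circuit of size $T$.*

Suppose the tasks share an input distribution. By Theorems 4 and 5, after polynomially many tasks the meta-learner has transfer error
$$(1+\gamma)e+O\Big(\sqrt{(k+\ln(Tm))/m}\Big),$$
simultaneously against every learning algorithm of size $T$.

## 5 Limits of Adjusting Priors

Amit & Meir evaluate MLAP on tasks with permuted labels and with permuted pixels. Each kind of environment shows that one of our hypotheses is necessary.

### 5.1 Permuted Labels

Given a task $\mathcal D$, let $\tau_{\mathcal D}$ be the environment that keeps or flips its labels with equal probability. In a network with one hidden layer, a *block* consists of a hidden unit's incoming weights, bias and outgoing weight. The output bias is one more block.

**Theorem 6** (One hidden layer does not suffice). *Consider a network with one hidden layer, of any width and activation, whose priors and posteriors are products over blocks. Suppose a hyper-posterior and a base learner have transfer error at most $\varepsilon\in(0,1)$ in $\tau_{\mathcal D}$, with $\mathbb E\,D(Q(S,P)\|P)\le K$ for some $K>0$. Then a network with one hidden layer of at most $CK/\varepsilon$ such units has error at most $40\varepsilon$ on $\mathcal D$, where $C$ is an absolute constant.*

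*In particular, let the inputs be uniform and labeled by a Boolean function $g$. For large $d$ and most $g$, transfer error $0.01$ with ReLU units requires $K=\Omega(2^d/d^2)$. A bound-decreasing base learner then needs $m=\Omega(2^d/d^2)$.*

So a shallow factorized prior can cope cheaply with a label flip only if a small network solves the task anyway. With two hidden layers, Theorem 3 applied to the uniform prior on $\{g,-g\}$ gives error $0.01$ from a constant number of examples, for every $g$ and $d$. The proof of Theorem 6 is in Section A.4.

### 5.2 Permuted Pixels

Let $d$ be even. A task consists of a uniformly random set $A$ of $d/2$ pixels and an independent uniform sign $b$. With probability $1/2$, an example is the image $\mathbf 1_A$ with label $b$. Otherwise it is an image with one uniformly chosen pixel lit, labeled $+1$ exactly when that pixel lies in $A$. These tasks are the pixel permutations of two fixed tasks.

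**Theorem 7** (No prior suffices). *In this environment some algorithm has error at most $2^{-k}$ from $k$ examples. Yet if $2\le m\le d/100$, every hyper-posterior, on any hypothesis space, has transfer error at least $1/20$ with*

*(a) any bound-decreasing base learner, and with*

*(b) the Gibbs posterior $Q(dh)\propto e^{-\lambda\widehat{er}(h,S)}P(dh)$, for any fixed $\lambda\ge0$.*

Here $\iota\le d\ln2$, so the linear dependence on $\iota$ in Theorem 5 cannot be improved. Part (a) is related to known limitations of PAC-Bayes bounds (Livni & Moran, 2020). Part (b) holds however large the divergence becomes. The proof is in Section A.5.

## 6 Discussion and Future Work

Adjusting Gaussian priors involves two restrictions: from algorithms to priors, and from priors to factorized Gaussians. At fixed accuracy, the first costs a factor of order at most $1+\iota$ in examples, and this cost can occur. The second costs almost nothing from two hidden layers on, and can be exponential with one.

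Several questions remain open. First, our networks are built for the purpose and the exponent $C$ is large, so the results do not say that factorization is harmless in a given practical architecture. Second, our base learner searches a codebook that may be exponentially large. It would be valuable to characterize the environments in which gradient descent can reach the same bound. Third, Theorem 7 suggests letting the prior depend on the unlabeled inputs of a new task.

## A Supplementary Material

We use two lemmas from Section A.6, and the bound $\Pr(\zeta>t)\le e^{-t^2/2}$ for a standard normal $\zeta$ and $t\ge0$.

### A.1 Proof of the Universality Theorem

We prove Theorem 2 with $5\alpha$ in place of $\alpha$ in the total variation bounds. Rescaling $\alpha$ gives the statement.

**First step: a codebook with a short description.** Pad the seed of the sampler $G$ to $T$ bits. Every classifier in the support of $\pi$ has mass at least $2^{-T}$. Let $N=\lceil2^T/\alpha^2\rceil$ and $p=\lceil\log_2(N+1)\rceil$. Identify each $j\in\{1,\dots,N\}$ with a nonzero vector of $\mathbb F_2^p$. For a uniformly random $M\in\mathbb F_2^{T\times p}$, set
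$$h_j=G(Mj,\cdot).$$
Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Hence the $h_j$ are pairwise independent with law $\pi$. Given $Q$ and an independent uniform $U\in[0,1]$, Lemma 1 provides an index $J=J(M,U)$ with
$$\mathrm{TV}(\mathrm{law}(h_J),Q)\le\alpha,\qquad\mathbb E\ln J\le D(Q\|\pi)+2\ln(1/\alpha)+1.\tag{2}$$

**Second step: a decoding circuit.** Define
$$t'=\sqrt{2\ln(p/\alpha)},\qquad\ell=\left\lceil\frac{9(2t'+2)^2}{2\gamma^2\ln2}\right\rceil,\qquad t=\sqrt{2\ln(p2^\ell/\alpha)},\qquad\Delta=t+t'+2.$$
Since $t\le\sqrt{2\ell\ln2}+t'$, we have $\Delta\le(1+\gamma/3)\sqrt{2\ell\ln 2}$. Therefore
$$\Delta^2/2\le(1+\gamma)\,\ell\ln2.\tag{3}$$

We build a circuit whose inputs are $x$ and three kinds of bits:

- $Tp$ *code* bits, which form the matrix $M$;
- $T$ *coin* bits, which form a seed $r$;
- $p2^\ell$ *pulse* bits, one for each of $p$ digit positions and each digit value in base $2^\ell$.

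The circuit computes each binary digit of an index $j$ as the OR of the pulses that have a 1 in that binary place. If $j\ne0$ it outputs $G(Mj,x)$, and otherwise it outputs $G(r,x)$. A parity takes two layers of threshold gates, so the depth is $L+O(1)$. The size is at most some $V=(T/\alpha)^{O(1/\gamma^2)}$ that does not depend on $G$.

Take the network of Lemma 2 for this circuit. It has one special weight for each code, coin and pulse bit. Let $N_w$ be its number of weights, and set
$$u=\sqrt{2\ln(6N_w/\alpha)},\qquad\eta=\frac{\alpha}{2V},\qquad\kappa=\min\Big\{\kappa_0,\frac{\eta}{20u^2}\Big\},$$
with $\kappa_0$ from Lemma 2.

**Third step: the prior and the posterior.** The vector $\theta$ specifies the following.

| Weight | Mean | Standard deviation | Scale in Lemma 2 |
|---|---|---|---|
| ordinary | nominal value | $\kappa\eta/(2u)$ | none |
| code | $0$ | $\kappa\eta/(2u)$ | $\kappa$ |
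| coin | $0$ | $1$ | $1$ |
| pulse | $-(t+1)$ | $1$ | $1$ |

This proves (c). Drawing $P\sim\mathcal Q_\theta$ adds $\kappa\xi$ to each mean and multiplies each standard deviation by $e^{\kappa\xi'/2}$. Drawing a weight then adds $\zeta$ standard deviations. The $3N_w$ variables $\xi,\xi',\zeta$ are independent standard normals.

Let $M$ consist of the bits $\mathbf 1[\xi>0]$ of the code weights. Let $U$ be the normal distribution function evaluated at the $\xi$ of the output bias. Then $M$ and $U$ are independent and uniform. Both are functions of $P$, and hence so is $J$.

Write $J$ in base $2^\ell$. Define $Q_P$ by raising the mean of the pulse of each digit by $\Delta$ standard deviations. There are at most $1+(\log_2J)/\ell$ digits, and each contributes $\Delta^2/2$ to the divergence. By (3),
$$D(Q_P\|P)\le(1+\gamma)(\ln J+\ell\ln2).$$
With (2) and $\ell=O(\gamma^{-2}\ln(T/\alpha))$, this gives the divergence bound in (b).

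**Fourth step: the network decodes correctly.** Each of the following events fails with probability at most $\alpha$.

1. All of the variables $\xi,\xi',\zeta$ lie in $[-u,u]$.
2. Every code weight has $|\xi|\ge2\eta$, and every coin weight has $|\zeta|\ge2\eta$.
3. Every pulse has $\zeta\le t$.
4. Every raised pulse has $\zeta\ge-t'$.

For the second event, each of at most $V$ conditions fails with probability at most $2\eta$. For the fourth, condition on $P$, which determines the at most $p$ raised pulses.

Suppose all four hold. Then $|e^{\kappa\xi'/2}-1|\le\kappa u\le1$, and we obtain the following.

- An ordinary weight is within $\kappa u+\kappa\eta\le2u\kappa$ of its nominal value.
- A code weight is within $\kappa\eta$ of $\kappa\xi$. It has the sign of $\xi$ and magnitude at least $\kappa\eta$.
- A coin weight is within $2\kappa u^2\le\eta$ of $\zeta$. It has the sign of $\zeta$ and magnitude at least $\eta$.
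- A pulse is within $6\kappa u^2\le1/2$ of $-(t+1)+\zeta$, or of $-(t+1)+\zeta+\Delta$ if raised. So raised pulses are at least $1/2$, and the others are at most $-1/2$.

Every special weight has magnitude at most $10u$ times its scale. By Lemma 2, the network computes $h_J$ on all inputs. Together with (2), this proves (b).

Under $P$ itself no pulse is raised. On the first three events the network then computes $G(r,\cdot)$, where $r$ consists of the signs of the coins' variables $\zeta$. This seed is uniform and independent of $P$, which proves (a).

**Isotropic priors.** Give every weight standard deviation $\kappa$, and every special weight scale $\kappa$. Pulses have mean $-(t+1)\kappa$ and coins have mean 0. The hyper-posterior draws $M$ and $U$, sets the code means to $\pm2u\kappa$ according to $M$, and adds $\kappa U$ to the nominal output bias. Define $Q_P$ as before. The conditions on $\zeta$ in the four events again imply the hypotheses of Lemma 2, and the divergence is unchanged. ∎

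### A.2 Proof of Theorem 3

Draw $h_1,\dots,h_N$ independently from $\pi$, with $N$ as in Lemma 1, and draw a uniform $U$. Let $J$ be the index given by that lemma. Set
$$p_j=\frac1{2j(1+\ln j)^2},\qquad t_j=\sqrt{2\ln\frac1{\alpha p_j}},\qquad t'=\sqrt{2\ln\frac1\alpha},$$
and note that $\sum_jp_j\le1$.

The two hidden layers have $2^d+1$ and $N$ units. Choose $u\ge\max(1,t')$ so that, with probability $1-\alpha$, every weight is within $u$ of its mean. Let $R_1=2(d+1)u$, $R_2=20uR_1$ and $R_3=14uR_2$. The prior means are as follows, and unspecified means are zero.

- The first layer has a *constant* unit with bias $R_2$. For each $z\in\{0,1\}^d$ it also has a *detector* with pre-activation $R_1(1-2\,\mathrm{dist}(x,z))$. The Hamming distance $\mathrm{dist}(x,z)$ is affine in $x$.
- Unit $j$ of the second layer has a *switch* weight $-(t_j+1)$ from the constant unit. It has weight $-R_3$ from every detector $z$ with $h_j(z)=-1$.
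- The output has weight $u+1$ from every unit, and bias $-(u+1+U)$.

These means determine the codebook and $U$, and hence $J$. The posterior raises the mean of switch $J$ by $t_J+t'+2$.

With probability at least $1-3\alpha$, all noise is at most $u$ in magnitude, the noise of every switch $j$ is at most $t_j$, and that of switch $J$ is at least $-t'$. Then switch $J$ lies in $[1,2u+1]$, and all other switches are at most $-1$.

On input $x$, only detector $x$ is active, with value in $[R_1/2,3R_1/2]$. The constant unit lies in $[R_2/2,2R_2]$. Noise in the other we ights of a second-layer unit contributes at most $u(3R_1/2+1)\le R_2/4$. Hence every unit $j\ne J$ is zero. Unit $J$ is at least $R_2/4$ if $h_J(x)=1$, and is zero otherwise.

The output weights are at least 1, the output bias lies in $[-2u-2,-1]$, and $R_2/4>2u+2$. So the network computes $h_J$, and the total variation error is at most $4\alpha$.

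The divergence is $(t_J+t'+2)^2/2$. With $K'=K+2\ln(1/\alpha)+1$, Lemma 1 and Jensen's inequality give
$$\mathbb E\,t_J^2/2\le K'+2\ln(1+K')+\ln(2/\alpha).$$
Expand the square, using $\mathbb Et_J\le(\mathbb Et_J^2)^{1/2}$ and $\ln(1+K')\le\sqrt{K'}$. Rescaling $\alpha$ completes the proof. ∎

### A.3 Proofs of the Meta-Learning Guarantees

**Proof of Theorem 4.** The sample of a new task is independent of $P$. By Theorem 1, every $\theta$ therefore satisfies
$$er(\mathcal Q_\theta,\tau)\le\mathbb E_{P\sim\mathcal Q_\theta}\mathbb E_S\,c(P,S)+1/m.$$
Apply Theorem 1 again, with hypotheses $P$, examples $S_i$ and loss $c$. With probability $1-\delta/2$, the right-hand side is at most $J(\theta)+1/m$ for all $\theta$.

Let $\pi$ attain the minimum in the statement, and let $\theta^*$ be given by Theorem 2. For every $S$ and $Q\ll\pi$, part (b) and concavity of the square root give
$$\mathbb E_{P\sim\mathcal Q_{\theta^*}}c(P,S)\le\mathbb E_P\mathcal B(Q_P,P,S)\le(1+\gamma)\mathcal B(Q,\pi,S)+\frac1m+\sqrt{\frac{C\ln(Tm)}{2(m-1)}}.$$
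Take the infimum over $Q$ and the expectation over $S$. By Hoeffding's inequality, with probability $1-\delta/2$ the first term of $J(\theta^*)$ exceeds its mean by at most $\sqrt{\ln(2/\delta)/(2n)}$. By part (c),
$$D(\mathcal Q_{\theta^*}\|\mathcal P)\le\|\theta^*\|^2/2+2N_w\ln(1/\kappa)\le(Tm)^{C'}.$$
The claim follows from $J(\hat\theta)\le J(\theta^*)$. ∎

**Proof of Theorem 5.** Let $Q_{\mathcal D}$ be the law of the algorithm's output $h$ on a fresh sample from $\mathcal D^k$, and let $\pi=\mathbb E_{\mathcal D}Q_{\mathcal D}$. Then $\mathbb E\,\widehat{er}(Q_{\mathcal D},S)=e$. The examples are independent given $\mathcal D$, so
$$\mathbb E\,D(Q_{\mathcal D}\|\pi)=I(\mathcal D;h)\le k\,I(\mathcal D;(x,y))\le k(\iota+\ln2).$$
Jensen's inequality gives the bound.

If $\iota=0$, the training inputs are independent of the task. Fix them and the algorithm's random bits so that the expected error remains at most $e$. Let $\pi$ be the law of the output under uniformly random labels. It is sampled by the same circuit with some inputs fixed. Let $Q_{\mathcal D}$ be the law of the output under the labels of $\mathcal D$. By data processing, $D(Q_{\mathcal D}\|\pi)\le k\ln2$, and we conclude as before. ∎

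### A.4 Proof of the Lower Bound for One Hidden Layer

Write the output as $f(x)=\sum_jf_j(x;w_j)$, where $w_j$ is block $j$. Draw $P$ and a sample from each of the two tasks. Let $Q^+$ and $Q^-$ be the resulting posteriors. Given these, draw $w^+\sim Q^+$ and $w^-\sim Q^-$ independently, and define
$$Z(x)=\sum_j\big[f_j(x;w_j^+)-f_j(x;w_j^-)\big].$$
Let $(x,y)\sim\mathcal D$ be independent of everything else. If each network is correct at $x$ for its own task, then $yZ(x)>0$. Hence
$$\Pr(yZ(x)\le0)\le2\varepsilon.\tag{4}$$

**First step: symmetrization.** Draw independent uniform signs $s_j$. Let $\omega_j=(w_j^+,w_j^-)$ if $s_j=1$, and let $\omega_j$ be the reversed pair otherwise. With $v_j(x)=f_j(x;\omega_{j,1})-f_j(x;\omega_{j,2})$, we have $Z=\sum_js_jv_j$.

Condition on $P,Q^+,Q^-$. Given $\omega$, the signs are independent, with some means $\beta_j$. By Pinsker's inequality, and by comparing the law of $\omega_j$ given $s_j$ with $P_j\otimes P_j$,
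$$\tfrac12\mathbb E\beta_j^2\le I(s_j;\omega_j)\le D(Q_j^+\|P_j)+D(Q_j^-\|P_j).$$
Summing over $j$ and removing the conditioning gives
$$\mathbb E\sum_j\beta_j^2\le4K.\tag{5}$$

**Second step: a margin.** Call $j$ *heavy* if $|\beta_j|>1/2$, and *light* otherwise. Define
$$\bar Z=\sum_{\rm heavy}s_jv_j+\sum_{\rm light}\beta_jv_j,\qquad\rho^2=\sum_{\rm light}v_j(x)^2,\qquad Y=y\big(Z(x)-\bar Z(x)\big).$$
Condition on $P,Q^\pm,\omega,(x,y)$ and the heavy signs. Then $Y$ is a sum of independent centered terms, with variance $\sigma^2\ge3\rho^2/4$. Each nonzero term has kurtosis $(1+3\beta_j^2)/(1-\beta_j^2)\le3$, so $\mathbb EY^4\le3\sigma^4$.

Hölder's inequality gives $\mathbb E|Y|\ge\sigma/\sqrt3$. Since $Y$ is centered, its negative part has mean at least $\sigma/(2\sqrt3)\ge\rho/4$. By the Paley–Zygmund inequality,
$$\Pr(Y\le-\rho/32)\ge(7/8)^2/12\ge1/16.$$
This also holds when $\rho=0$. With (4), we obtain
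$$\Pr\big(y\bar Z(x)\le\rho/32\big)\le32\varepsilon.\tag{6}$$

**Third step: sparsification.** We use Maurey's sampling argument (see Barron, 1993). Let $\Lambda=1024/\varepsilon$. Keep all heavy terms of $\bar Z$. Keep each light term independently with probability $q_j=\min(1,\Lambda\beta_j^2)$, and divide it by $q_j$ if kept. Call the result $\hat Z$.

Over this sampling, $\hat Z(x)$ has mean $\bar Z(x)$ and variance at most $\rho^2/\Lambda$. By Chebyshev's inequality, $|\hat Z(x)-\bar Z(x)|>\rho/32$ with probability at most $\varepsilon$. By (6), the expected error of $\hat Z$ is at most $33\varepsilon$.

The construction of $\hat Z$ does not involve $(x,y)$, and each kept term uses at most two hidden units. By (5), the expected number of units is at most $8\Lambda K=8192K/\varepsilon$. Since $33/40+8192/50000<1$, some realization has both error at most $40\varepsilon$ and at most $50000K/\varepsilon$ units.

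**Random functions.** By Sauer's lemma, a linear threshold function with $a$ parameters has at most $2^{da+1}$ sign patterns on $2^d$ points. So $s$ ReLU units have $2^{O(sd^2)}$ joint activation patterns. Given a pattern, the output lies in a linear space of dimension at most $s(d+1)+1$. Thus $s$ units yield at most $2^{O((s+1)d^2)}$ classifiers.

A fixed classifier has error at most $0.4$ on a random $g$ with probability at most $e^{-2^d/50}$. Hence most $g$ require $s=\Omega(2^d/d^2)$. Apply the first part with $\varepsilon=0.01$, and then (1). ∎

### A.5 Proof of the Lower Bound for All Priors

An algorithm that has seen $(\mathbf 1_A,b)$ knows the task. This gives error at most $2^{-k}$.

Let $F(h,A)$ be the fraction of one-pixel images that $h$ misclassifies, so that the error of $h$ is at least $F/2$. Fix $h$, and let $h_i$ be its label on pixel $i$. Then
$$F=\frac12-\frac1d\Big(\sum_{i\in A}h_i-\frac12\sum_ih_i\Big).$$
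Hoeffding's (1963) moment bound also holds for sampling without replacement. It gives
$$\mathbb E_Ae^{s(1/2-F)}\le e^{s^2/(4d)}\ \text{ for all }s,\qquad\Pr_A(F\le1/4)\le e^{-d/16}.\tag{7}$$

**Part (a).** Compare the joint law of $(P,A,S,h)$ with the law in which $h$ is drawn from $P$. By (1), their divergence is at most $6m$. The Donsker–Varadhan inequality and (7) give $\mathbb E(1/2-F)\le6m/s+s/(4d)$ for all $s>0$. Optimizing over $s$, the transfer error is at least
$$\tfrac14-\tfrac12\sqrt{6m/d}\ge\tfrac1{20}.$$

**Part (b).** Let $P'$ be obtained from $P$ by applying only the Gibbs factors of the one-pixel examples. The remaining factor is at most 1, and equals 1 when $h(\mathbf 1_A)=b$. Hence $Q\le2P'$ whenever $P'(h(\mathbf 1_A)=b)\ge1/2$. Since $b$ is independent of $(A,P')$, this happens with probability at least $1/2$.

Condition on $P$ and on the one-pixel inputs, which are independent of $A$. Then $P'$ is one of at most $2^m$ fixed distributions, one for each labeling. By (7), $\mathbb E\,P'(F\le1/4)\le2^me^{-d/16}$. The transfer error is therefore at least
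$$\tfrac18\big(\tfrac12-2^{m+1}e^{-d/16}\big)\ge\tfrac1{20},$$
where we used $2\le m\le d/100$. ∎

### A.6 Technical Lemmas

**Lemma 1.** *Let $\pi$ be finitely supported with smallest positive mass $\pi_{\min}$, and let $\alpha\in(0,1)$. Let $h_1,\dots,h_N$ be pairwise independent with law $\pi$, where $N\ge1/(\alpha^2\pi_{\min})$. Let $U$ be uniform on $[0,1]$ and independent of them. For every $Q\ll\pi$ there is an index $J=J(h_1,\dots,h_N,U)$ with*
$$\mathrm{TV}(\mathrm{law}(h_J),Q)\le\alpha,\qquad\mathbb E\ln J\le D(Q\|\pi)+2\ln(1/\alpha)+1.$$

*Proof.* Let $q=Q/\pi$ and $n(h)=\max(1,\lceil q(h)/\alpha^2\rceil)\le N$. Define
$$\omega_j=\frac{q(h_j)}{n(h_j)}\mathbf 1[j\le n(h_j)],\qquad Z=\sum_j\omega_j.$$
For every $h$ we have $\mathbb E\sum_j\omega_j\mathbf 1[h_j=h]=Q(h)$, so $\mathbb EZ=1$. By pairwise independence,
$$\operatorname{Var}Z\le\sum_j\mathbb E\omega_j^2=\sum_hQ(h)\frac{q(h)}{n(h)}\le\alpha^2.$$
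Use $U$ to select $j$ with probability $\omega_j/\max(1,Z)$. If nothing is selected, set $J=1$.

The probability of selecting an index whose classifier is $h$ is at most $Q(h)$. The probability of selecting nothing is $\mathbb E(1-Z)_+\le\alpha$. This proves the first claim.

A selected index is at most $n(h_J)$, and $\ln1=0$. Therefore
$$\mathbb E\ln J\le\mathbb E_Q\ln(1+q/\alpha^2)\le D(Q\|\pi)+2\ln(1/\alpha)+\mathbb E_Q[\alpha^2/q],$$
and the last term is at most 1. ∎

**Lemma 2.** *Let $\Gamma(x,z)$ be a circuit of size $V$ and depth $L$. Consider the ReLU network on input $x$ with $L+3$ hidden layers of width $W=2V$. Designate one special weight $w_i$ for each bit $z_i$, as in the proof, and call the other weights ordinary.*

*For all $u\ge1$ and $\eta\in(0,1)$ there is $\kappa_0=1/\mathrm{poly}(V,u,1/\eta)$ with the following property. For $\kappa\le\kappa_0$ and any scales $s_i\in[\kappa,1]$, the ordinary weights have nominal values, bounded by $\mathrm{poly}(V,u,1/\eta,1/\kappa)$, such that the network computes $\Gamma(\cdot,z)$ with $z_i=\mathbf 1[w_i>0]$ whenever*

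- *every ordinary weight is within $2u\kappa$ of its nominal value, and*
- *$\eta s_i\le|w_i|\le10us_i$ for every $i$.*

*Proof.* Set $A=24uW/\eta$ and $R=21uA+12V^2$. Define $\kappa_0$ by $2u\kappa_0(WR+1)=1/(6V^2)$. If the activations of a layer are at most $R$, perturbing the ordinary weights changes each pre-activation of the next layer by at most $1/(6V^2)$. We verify this bound on the activations layer by layer. Unspecified nominal values are zero, so unused units have activation at most 1.

The first layer copies $x$ and has a constant unit with bias $A$. That unit's value lies in $[A/2,2A]$, and all other activations are at most 2.

The second layer copies $x$ again, with total error at most $1/(3V^2)$. It also has one *reader* for each $i$, connected to the constant unit by the special weight $w_i$. The reader's other weights contribute at most $2u\kappa(2W+1)\le\eta\kappa A/4$. So its activation $r_i$ is zero if $w_i<0$, and lies in $[\eta s_iA/4,\,21us_iA]$ if $w_i>0$.

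From the third layer on, each bit is represented by the difference of two units,
$$\phi(a)=(3a+2)_+-(3a+1)_+.$$
This equals 1 for $a\ge-1/3$ and 0 for $a\le-2/3$. The third layer applies $\phi$ to each copied input minus 1. It also applies $\phi$ to $4r_i/(\eta s_iA)-1$, which is $-1$ or lies in $[0,84u/\eta]$. Thus it represents $x$ and $z$ with error at most $1/(3V^2)$ per bit, and its activations are at most $R$.

Each later layer applies $\phi$ to the affine forms of one level of gates, and copies earlier bits in the same way. An affine form is computed to within $V\cdot V/(3V^2)=1/3$ of its integer value, so $\phi$ removes the incoming error. The new error is at most $1/(3V^2)$, and the activations are at most $12V^2$.

The output unit subtracts $1/2$ from the circuit's output bit. Its error is below $1/2$, so its sign is correct. ∎
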